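\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Lang}{\mathcal L}
\newcommand{\Rat}{\mathbb Q}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\sink}{\mathit{sink}}
\newcommand{\hub}{\mathit{hub}}
\newcommand{\init}{\mathit{init}}
\newcommand{\All}{\textnormal{\textsc{All}}}
\newcommand{\Some}{\textnormal{\textsc{Some}}}
\newcommand{\Many}{\textnormal{\textsc{Inf}}}
\newcommand{\unit}[1]{\langle #1\rangle}

\begin{document}

\title{Tight Bounds for Recoloring and Model Checking Infinite Families
Given by Hyperedge Replacement Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Recoloring Infinite Families}
\institute{}
\maketitle

\begin{abstract}
Pettinau and Matheja verify infinite families of finite transition systems by
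\emph{recoloring} a hyperedge replacement grammar, so that it marks the states
satisfying a given property. For an LTL formula of size $n$, their size bound
is triply exponential in $n$. We recolor for LTL and CTL* with blow-up
$2^{2^{O(n)}hk\log k}$, where $k$ bounds the arity and $h$ the number of
hyperedges per rule. For $k\ge3$, and with the set of colors part of the input,
this is optimal in all three parameters simultaneously, up to the constants in
the exponents. The lower bound applies to every grammar for the recolored
family. We give bounds that are tight in the same sense for B\"uchi automata,
CTL, and the modal $\mu$-calculus. Deciding whether all, some, or infinitely
many members satisfy an LTL or CTL* formula is 2EXPTIME-complete, even for one
fixed grammar.
\end{abstract}

\section{Introduction}

A system with an unbounded number of components has infinitely many variants,
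each of which is finite. Hyperedge replacement grammars (HRGs)~\cite{DKH}
describe such families of labeled transition systems (LTSs) by finitely many
rules. Pettinau and Matheja~\cite{PM} lifted state labeling algorithms to this
setting through the \emph{recoloring problem}: turn an HRG into one for the
same family in which the states satisfying a property $\varphi$ carry an extra
color. Whether all, some, or infinitely many variants are correct can then be
read off the new grammar.

Their main result~\cite[Thms.~3 and~5]{PM} solves this problem for B\"uchi
automata. Suppose that the grammar has nonterminals $N$ of arity at most $k$
and rules $P$ with at most $h$ hyperedges each. For an automaton with $q$
states, they bound the size of the recolored grammar by
\begin{equation}\label{eq:old}
  O\bigl(|P|\cdot|N|^{h}\cdot2^{\,hk^2\,2^{q^2}}\bigr).
\end{equation}
An LTL formula of size $n$ gives $q=2^{O(n)}$, which makes~\eqref{eq:old}
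triply exponential. CTL* is handled by repeating the construction. No lower
bound is given.

In this paper, we determine the cost of recoloring. The number of rules grows
by a factor of $2^{h\beta}$ in the worst case, with $\beta$ as in
Table~\ref{tab:bounds}. For LTL and CTL*, this saves one exponential. For
B\"uchi automata, it removes the factor $|N|^h$ from~\eqref{eq:old} and
replaces $k^2\,2^{q^2}$ by $2^{O(q\log q)}k\log k$.

\begin{table}[t]
\centering
\caption{The exponent $\beta_c(n,k)$ for specifications of size $n$. A blow-up
of $2^{h\beta_c}$ is sufficient for a large constant $c$
(Theorem~\ref{thm:upper}). For a small constant $c>0$, $k\ge3$, and large
enough $n$, some grammars of size polynomial in $h\beta_c$ need $2^{h\beta_c}$
rules after recoloring (Theorem~\ref{thm:lower}).}
\label{tab:bounds}
\begin{tabular}{l@{\qquad}l}
\toprule
Formalism & $\beta_c(n,k)$\\
\midrule
CTL & $c\cdot n\cdot k\log k$\\
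modal $\mu$-calculus, never claims & $c\cdot nk\log(nk)$\\
LTL, CTL* & $c\cdot2^{cn}\cdot k\log k$\\
B\"uchi automata & $c\cdot2^{cn\log n}\cdot k\log k$\\
\bottomrule
\end{tabular}
\end{table}

To see where the savings come from, take the doubly linked lists of~\cite{PM}
and the property that a blue node is reachable. The construction
of~\cite{PM} records how an automaton behaves on all traces through a list
segment and through its context. We instead guess a proof: each node gets a
rank, and each node that is not blue has a successor of smaller rank. Ranks are
unbounded and do not fit into a nonterminal. However, a segment and its context
only have to agree on how the ranks of the two shared nodes \emph{compare}, and
on which side supplies their successors. Proofs that agree on this can be
rescaled and glued. With $k$ shared nodes there are $2^{O(k\log k)}$ possible
agreements. The same idea works for parity games, where ranks are tuples.

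\paragraph{Contributions.}
\begin{itemize}
\item We give a sound and complete recoloring algorithm that achieves the
  bounds of Table~\ref{tab:bounds}. It also covers the $\mu$-calculus, which
  is not treated in~\cite{PM}.
\item We prove matching lower bounds for all $k\ge3$ and $h\ge1$. They hold for
  every HRG generating the recolored family, whatever its arity and rule
  shapes. The hard instances use a growing set of colors.
\item We show that checking all, some, or infinitely many members is
  2EXPTIME-complete for LTL, CTL*, and B\"uchi automata, and EXPTIME-complete
  for CTL and the $\mu$-calculus.
\item We separate two of these questions without complexity assumptions. For
  $h=2$ and the fixed formula $\mathsf F\,\sink$, checking all members takes
  time $2^{O(k)}$, whereas checking for some member needs time
  $2^{\Omega(k\log k)}$, up to polynomial factors.
\end{itemize}

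\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation and states the problems.
Section~\ref{sec:comp} recolors grammars for parity games, and
Section~\ref{sec:algo} derives the upper bounds. Section~\ref{sec:lower} proves
the lower bounds, and Section~\ref{sec:complexity} treats the decision
problems. Section~\ref{sec:related} reviews earlier work and concludes. All
proofs omitted from the main text are in Appendix~\ref{app:proofs}.

\section{Preliminaries and Formal Problem Statement}\label{sec:prelim}

We recall grammars, specifications, and parity games. We write
$[n]=\{1,\dots,n\}$, take logarithms to base $2$, and denote treewidth by
$\tw$.

\subsection{Hypergraphs and Hyperedge Replacement Grammars}

We use the model of~\cite{PM}. A \emph{hypergraph} $R$ has a finite node set
$W_R$ that consists of \emph{concrete} nodes and \emph{abstract} nodes
$1,\dots,r$. Each concrete node $v$ has a set $\gamma(v)$ of colors. There are
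directed edges labeled by actions, and \emph{hyperedges} labeled by
nonterminals. A hyperedge $e$ is attached to a sequence $\alpha(e)$ of nodes,
possibly with repetitions. An \emph{LTS} is a hypergraph without abstract nodes
and hyperedges. We identify isomorphic LTSs.

\begin{definition}
An \emph{HRG} $\G=(N,Z,P)$ has a finite set $N$ of nonterminals with arities, a
set $Z\subseteq N$ of start symbols of arity $0$, and a finite set $P$ of rules
$(A,R)$. The hypergraph $R$ has as many abstract nodes as the arity of $A$, and
each hyperedge has as many attachments as the arity of its label. For $k\ge2$
and $h\ge1$, we call $\G$ a \emph{$(k,h)$-grammar} if all arities are at most
$k$ and every rule has at most $h$ hyperedges.
\end{definition}

A \emph{derivation tree} is a finite tree whose vertices $u$ carry rules
$(A_u,R_u)$. The root has $A_u\in Z$. For each hyperedge $e$ of $R_u$, there is
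one child $u_e$, and $A_{u_e}$ is the label of $e$. The nodes of the derived
LTS $H$ are the disjoint union of the concrete nodes of all $R_u$. Define
$\iota_u\colon W_{R_u}\to W_H$ from the root downwards, as the identity on
concrete nodes and by
\begin{equation}\label{eq:glue}
  \iota_{u_e}(i)=\iota_u(\alpha(e)_i)
\end{equation}
on abstract nodes. The edges of $H$ are the images of the edges of the $R_u$.
The \emph{family} $\Lang(\G)$ consists of all derived LTSs. We write $\|\G\|$
for the length of an explicit encoding of $\G$. The colors are part of the
input.

\subsection{Specifications}

A \emph{trace} is the sequence of color sets along an infinite path. A
\emph{specification} $\varphi$ belongs to one of six formalisms. It may be a
formula of CTL, LTL, CTL*~\cite{BK}, or the modal $\mu$-calculus~\cite{Wilke}.
Path quantifiers range over infinite paths, and an LTL formula must hold on all
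traces from the node considered. It may be a nondeterministic \emph{B\"uchi
automaton}, which, as in~\cite{PM}, holds at $v$ if it accepts \emph{every}
trace from $v$. Finally, it may be a \emph{never claim}: a nondeterministic
B\"uchi automaton that holds at $v$ if it accepts \emph{no} trace from $v$.
Transitions are labeled by propositional formulae over colors.

The \emph{size} $n$ of $\varphi$ is its number of symbols or states,
respectively. Throughout, $L$ is the total encoding length of $\G$ and
$\varphi$.

\subsection{Parity Games}

A \emph{parity game} has finitely many positions, each owned by Eve or Adam,
and moves $(x,p,y)$ from $x$ to $y$ with priority $p\in[2d]$. A player who
cannot move loses. Eve wins an infinite play if the least priority seen
infinitely often is even. Every position is won by one of the players, and each
player has a positional strategy that wins from all of that player's winning
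positions~\cite{EJ}.

For $r,r'\in\Rat^d$ and $j\in[d]$, write $r\succ_{2j}r'$ if
$(r_1,\dots,r_j)\ge(r'_1,\dots,r'_j)$ lexicographically, and write
$r\succ_{2j-1}r'$ if this inequality is strict. Given a partial map $\rho$ from
positions to $\Rat^d$, a move $(x,p,y)$ is \emph{progressive} if
$x,y\in\dom\rho$ and $\rho(x)\succ_p\rho(y)$. We call $\rho$ a \emph{progress
measure} if, at the positions in its domain, all moves of Adam are progressive
and Eve always has a progressive move. The following lemma is well known
(cf.~\cite{Jur}); the appendix proves it for our conventions.

\begin{lemma}\label{lem:pm}
Eve wins from every position in the domain of a progress measure. Some progress
measure is defined on all positions from which she wins.
\end{lemma}

\subsection{Formal Problem Statement}

Let $H^\varphi$ be the LTS $H$ with a fresh color $\varphi$ added to exactly
the nodes that satisfy $\varphi$. The problem of~\cite{PM} can be phrased as
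follows.

\begin{center}\fbox{\parbox{0.9\textwidth}{
\textbf{Recoloring problem.} Given an HRG $\G$ and a specification $\varphi$,
compute a \emph{recoloring}, that is, an HRG $\G'$ with
$\Lang(\G')=\{H^\varphi\mid H\in\Lang(\G)\}$.
}}\end{center}

\noindent
An LTS \emph{satisfies} $\varphi$ if all its nodes colored $\init$ do. Given
$\G$ and $\varphi$, the problems \All{}, \Some{}, and \Many{} ask whether all,
some, or infinitely many members of $\Lang(\G)$ satisfy $\varphi$.

\section{Compositional Reasoning about Progress Measures}\label{sec:comp}

We first recolor for properties defined by games. The relevant feature of these
games is that every move stems from a single node or a single edge.

\begin{definition}
A \emph{game specification} $\A$ of size $m$ has a set $Q$ of at most $m$
states, each owned by Eve or Adam, an initial state $q_0$, and a set
$\delta(s)\subseteq Q\times[2m]\times Q$ for every color set or action $s$. For
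a hypergraph $R$, the game $\A(R)$ has positions $(v,q)\in W_R\times Q$, owned
by the owner of $q$. Its moves are
\begin{itemize}
\item $((v,q),p,(v,q'))$ for concrete $v$ and $(q,p,q')\in\delta(\gamma(v))$,
  and
\item $((v,q),p,(w,q'))$ for edges $v\xrightarrow{a}w$ and
  $(q,p,q')\in\delta(a)$.
\end{itemize}
A node $v$ of an LTS $H$ satisfies $\A$ if Eve wins $\A(H)$ from $(v,q_0)$.
\end{definition}

We let $\iota_u$ act on the first component of positions. The moves of $\A(H)$
are then exactly the images of the moves of the games $\A(R_u)$.

A recoloring must also justify the \emph{absence} of the new color. In this
section, we therefore extend $\A$ by a disjoint copy in which the owners are
exchanged and all priorities are increased by one. Let $\bar q_0$ be the copy
of $q_0$. By determinacy, Eve wins from exactly one of $(v,q_0)$ and
$(v,\bar q_0)$. Now $|Q|\le2m$, and the priorities lie in $[2d]$ for $d=m+1$.

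Of a progress measure, a nonterminal will retain only the comparisons.

\begin{definition}
The \emph{type} of a partial map $\rho$ from a finite set $X$ to $\Rat^d$
consists of $\dom\rho$ and all triples $(x,p,y)$ with $\rho(x)\succ_p\rho(y)$.
\end{definition}

There are few types, and maps of equal type differ only by a rescaling.

\begin{lemma}\label{lem:types}
Let $|X|=s$.
\begin{enumerate}
\item There are at most $(s+1)!\,(d+1)^s$ types on $X$, and they can be listed
  in time polynomial in this bound.
\item If $\rho$ and $\rho'$ have the same type, then $\rho=g\circ\rho'$ for
  some $g\colon\Rat^d\to\Rat^d$ such that
  $r\succ_pr'\iff g(r)\succ_pg(r')$ for all $r,r',p$.
\end{enumerate}
\end{lemma}

The \emph{ports} of a nonterminal of arity $r$ are the pairs in $[r]\times Q$.
An \emph{annotation} $(\tau,O)$ consists of a type $\tau$ on the ports and a
set $O$ of ports. Intuitively, the graph derived from the nonterminal promises
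a progressive move at every port in $O$.

The \emph{interfaces} of a rule $(A,R)$ are its left-hand side, written $0$,
and its hyperedges $e$. Their ports are mapped to positions of $\A(R)$ by
$\pi_0(i,q)=(i,q)$ and $\pi_e(i,q)=(\alpha(e)_i,q)$. Thus~\eqref{eq:glue} says
that $\iota_{u_e}\circ\pi_0=\iota_u\circ\pi_e$.

\begin{definition}\label{def:local}
Let every interface $i$ of a rule $(A,R)$ carry an annotation $(\tau_i,O_i)$. A
position of Eve in $\A(R)$ is \emph{due} if it has a concrete node or lies in
$\pi_0(O_0)$, and it lies in no set $\pi_e(O_e)$. A \emph{local measure} is a
partial map $\rho$ from $W_R\times Q$ to $\Rat^d$ such that
\begin{description}
\item[(L1)] $\rho\circ\pi_i$ has type $\tau_i$ for every interface $i$;
\item[(L2)] all moves from Adam's positions in $\dom\rho$ are progressive;
\item[(L3)] every due position in $\dom\rho$ has a progressive move;
\item[(L4)] for every concrete $v$, $\dom\rho$ contains $(v,q_0)$ or
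  $(v,\bar q_0)$.
\end{description}
\end{definition}

\begin{definition}
The nonterminals of $\G_\A$ are those of $\G$ paired with annotations. Its
start symbols are those of $\G$ with their unique annotation. For every rule of
$\G$ and every annotation of its interfaces that admits a local measure, choose
one such measure $\rho$. Then $\G_\A$ contains the annotated rule, with the new
color added to the concrete nodes $v$ for which $(v,q_0)\in\dom\rho$.
\end{definition}

\begin{theorem}[Soundness and Completeness]\label{thm:correct}
For any choice of local measures, $\G_\A$ is a recoloring of $\G$ for $\A$.
\end{theorem}

\begin{proof}
Consider a derivation tree of $\G_\A$, and let $\rho_u$ be the local measure
chosen for the rule at $u$. Erasing the annotations and the new color gives a
derivation tree of some $H\in\Lang(\G)$. By (L1), the maps
$\rho_{u_e}\circ\pi_0$ and $\rho_u\circ\pi_e$ have the same type. From the root
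downwards, replace each $\rho_{u_e}$ by $g\circ\rho_{u_e}$, with $g$ from
Lemma~\ref{lem:types}, so that these two maps become equal. This preserves
domains and (L1)--(L4).

Define $\rho$ on $\A(H)$ by $\rho(v,q)=\rho_u(v,q)$, where $v$ is concrete in
$R_u$. By~\eqref{eq:glue} and induction on depth, $\rho\circ\iota_u=\rho_u$ for
all $u$. We claim that $\rho$ is a progress measure. Let $x\in\dom\rho$.

If Adam owns $x$, every move from $x$ is the image of a move in some $\A(R_u)$,
which is progressive by (L2). If Eve owns $x$, start at the vertex $u$ where
the node of $x$ is concrete. If $x$ is not due there, then $x=\pi_e(y)$ for
some $e$ and $y\in O_e$. Continue at $u_e$ with the position $\pi_0(y)$, whose
image in $\A(H)$ is still $x$, and repeat. The tree is finite, so we reach a
due position. By (L3), it has a progressive move, whose image is a progressive
move from $x$. This proves the claim.

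By Lemma~\ref{lem:pm}, Eve wins from $(v,q_0)$ if $v$ has the new color.
Otherwise she wins from $(v,\bar q_0)$, by (L4). Hence the tree derives $H^\A$.

It remains to show that every derivation tree of $\G$ can be annotated. Let it
derive $H$, let $\rho$ be a progress measure defined on Eve's entire winning
region in $\A(H)$, and put $\rho_u=\rho\circ\iota_u$. Annotate $A_u$ with the
type of $\rho_u\circ\pi_0$ and a set $O_u$ defined from the leaves upwards: it
contains $y$ if $\pi_0(y)$ has a $\rho_u$-progressive move in $\A(R_u)$ or lies
in some $\pi_e(O_{u_e})$. Then $\rho_u$ satisfies (L1), (L2), and (L4). It
satisfies (L3) at abstract nodes by the definition of $O_u$.

Now let $x\in\dom\rho_u$ be a position of Eve with a concrete node. In $\A(H)$,
it has a progressive move, which is the image of a move from a position $y$ in
some $\A(R_{u'})$. If $u'=u$, then $y=x$ and (L3) holds at $x$. Otherwise $u'$
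is a proper descendant of $u$, and $y$ is identified with $x$ by a chain of
equations~\eqref{eq:glue}. Each port on this chain belongs to the respective
set $O$, by induction from $u'$ upwards. So $x$ is not due. Thus every $\rho_u$
is a local measure, and $\G_\A$ contains a colored version of every annotated
rule in the tree. By the first part, the resulting tree derives $H^\A$. \qed
\end{proof}

Each annotated rule occurs at most once in $\G_\A$, however many nodes it has.
Moreover, the existence of a local measure reduces to one parity game on the
rule. This gives the following bounds.

\begin{theorem}\label{thm:size}
Let $\G=(N,Z,P)$ be a $(k,h)$-grammar, let $\A$ have size $m$, and put
\[
  a=(2km+1)!\,(2m+4)^{2km}=2^{O(km\log(km))}.
\]
Then $\G_\A$ is a $(k,h)$-grammar with at most $|N|\cdot a$ nonterminals and
$|P|\cdot a^{h+1}$ rules. Given $\delta$ on the color sets and actions
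occurring in $\G$, it can be computed in time $\|\G\|^{O(1)}a^{O(h)}$.
\end{theorem}

\section{The Recoloring Algorithm for Temporal Specifications}\label{sec:algo}

We now translate the six formalisms into games. We use three standard results.
A $\mu$-calculus formula of size $n$ holds iff Eve wins its evaluation game,
whose positions pair nodes with subformulae~\cite{EJ,Wilke}; this is a game
specification of size $O(n)$. An LTL formula of size $n$ has an equivalent
B\"uchi automaton with $2^{O(n)}$ states~\cite{VW}. A B\"uchi automaton with
$n$ states can be complemented with $2^{O(n\log n)}$ states~\cite{KV}. We only
need these automata over the color sets that occur in the grammar. They can
then be computed in time polynomial in the input length and the state bound.

Given a B\"uchi automaton $M$, the game specification $\A_M$ expresses that $M$
accepts some trace. Its states are a fresh $q_0$ and two copies $q,q'$ of each
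state of $M$, all owned by Eve. For a color set $s$, the set $\delta(s)$
contains $(q_0,3,q)$ for every initial state $q$. For each transition from $p$
to $q$ on $s$, it also contains $(p,2,q')$ if $p$ is final and $(p,3,q')$
otherwise. For an action $s$, the set $\delta(s)$ consists of all $(q',3,q)$.
The winning plays from $(v,q_0)$ correspond to the infinite paths from $v$
together with accepting runs on their traces.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a constant $C$ such that every $(k,h)$-grammar $(N,Z,P)$ has, for
every specification of size $n$, a recoloring with at most
\[
  |N|\cdot2^{\beta_C(n,k)}\ \text{nonterminals}\qquad\text{and}\qquad
  |P|\cdot2^{h\beta_C(n,k)}\ \text{rules}.
\]
Its rules differ from the original ones only in colors and nonterminals. It can
be computed in time $L^{O(1)}2^{h\beta_C(n,k)}$, and \All{}, \Some{}, and
\Many{} can be decided within the same bound.
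\end{theorem}

\begin{proof}
For the $\mu$-calculus, apply Theorems~\ref{thm:correct} and~\ref{thm:size}
with $m=O(n)$. For a never claim $M$, apply them to $\A_M$ and invert the new
color. A B\"uchi automaton is equivalent to its complement used as a never
claim. Here $m=2^{O(n\log n)}$, and $km\log(km)\le m^2k\log k$ gives the stated
bound.

A CTL* formula may be assumed to use only the path quantifier $\exists$. Take
an innermost subformula $\exists\psi$, recolor for $\A_M$ with $M$ equivalent
to $\psi$, and replace $\exists\psi$ by the new color. Repeat until a
propositional formula remains. Evaluate it at each concrete node and erase the
auxiliary colors. There are $O(n)$ rounds, and none of them changes $k$, $h$,
or the shapes of the rules. The factors from Theorem~\ref{thm:size} therefore
multiply. In each round $m=2^{O(n)}$, which gives the bound for CTL* and hence
for LTL. For CTL, each $\psi$ has a single temporal operator, so $m=O(1)$.

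For the decision problems, turn the recoloring into a context-free word
grammar. Each rule writes $\mathsf b$ for every concrete node colored $\init$
but not $\varphi$, and $\mathsf g$ for every other concrete node, followed by
its hyperedge labels. Let $K$ be the generated language. \All{} holds iff
$K\setminus\mathsf g^*$ is empty, and \Some{} holds iff $K\cap\mathsf g^*$ is
nonempty. \Many{} holds iff $K\cap\mathsf g^*$ is infinite, because only
finitely many members have a given number of nodes. These tests take polynomial
time in the size of the recoloring. \qed
\end{proof}

\section{Link Graphs: A Lower Bound for Every Recoloring}\label{sec:lower}

A recoloring need not resemble the original grammar. It may have a much larger
arity and decompose the members in a different way, so it does not suffice to
count annotations. We construct a small grammar that makes many independent
claims about the values of some variables, and a property that holds iff these
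claims agree. We then show that generating just the consistent members requires
many rules.

\begin{definition}
Let $J$ be a finite set of \emph{channels}. A \emph{link graph} is an LTS with
three sorts of nodes.
\begin{itemize}
\item A \emph{hub} has the single color $\hub$. Its successors are links and
  sinks, and at least one is a sink.
\item A \emph{link} has one predecessor and one successor, both hubs. It has a
  \emph{kind} $(i,j)\in J\times J$, which determines its colors.
\item A \emph{sink} has the color $\sink$ and possibly a \emph{witness color},
  which no specification mentions. It is its own only successor.
\end{itemize}
The digraph $D(H)$ of a link graph $H$ has a vertex $(v,j)$ for every hub $v$
and $j\in J$, and an arc $(v,i)\to(w,j)$ for every link of kind $(i,j)$ from
$v$ to $w$.
\end{definition}

The four rows of Table~\ref{tab:bounds} differ in how many channels a small
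specification can follow, and in whether it can switch between them.

\begin{lemma}\label{lem:acyclic}
Let $m\ge2$. For each formalism, there are a set $J$ and a set of permitted
kinds as below, a coloring of these kinds, and a specification $\varphi$ of
size $O(m)$ with the following property. In a link graph $H$ that uses only
permitted kinds, all nodes satisfy $\varphi$ iff $D(H)$ is acyclic.
\begin{center}\upshape
\begin{tabular}{l@{\qquad}c@{\qquad}l}
\toprule
Formalism & $|J|$ & Permitted kinds\\
\midrule
CTL & $m$ & $(j,j)$\\
$\mu$-calculus, never claims & $m$ & all $(i,j)$\\
LTL, CTL* & $2^m$ & $(j,j)$\\
B\"uchi automata & $m!$ & $(j,j)$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

Acyclicity can check claims about numbers. For $t\ge2$, a \emph{ruler} is a
directed path $z_1\to\dots\to z_{t-1}$. A \emph{variable} is a vertex outside
all rulers that is assigned to one of them. For $a\in[t]$, the \emph{assertion}
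$x=a$ consists of the arc $z_{a-1}\to x$ if $a>1$ and the arc $x\to z_a$ if
$a<t$.

\begin{lemma}\label{lem:ruler}
A digraph formed by disjoint rulers and assertions is acyclic iff no variable
has two different asserted values.
\end{lemma}

Next, let $\Gamma$ be a nonempty loopless multigraph without isolated vertices.
Take a witness color $(g,\eta)$ for every edge $g$ of $\Gamma$ and every map
$\eta$ from its two ends to $[t]$. An LTS \emph{spells} an assignment
$\xi\colon V(\Gamma)\to[t]$ if each color $(g,\xi|_g)$ occurs on exactly one
node and no other witness color occurs. The next lemma adapts an argument of
Komarath, Pandey, and Rahul~\cite{KPR} for monotone circuits.

\begin{lemma}\label{lem:count}
Suppose that every member of an HRG's family spells some assignment, and that
every assignment is spelled by some member. Then the HRG has at least
$t^{\tw(\Gamma)+1}$ rules.
\end{lemma}

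\begin{theorem}[Lower Bound]\label{thm:lower}
There are constants $c>0$ and $n_0$ such that the following holds for each of
the six formalisms and all $k\ge3$, $h\ge1$, and $n\ge n_0$. There are a
specification $\varphi$ of size at most $n$ and a $(k,h)$-grammar $\G$, with
$\|\G\|$ polynomial in $h\beta_c(n,k)$, such that every recoloring of $\G$ for
$\varphi$ has at least $2^{h\beta_c(n,k)}$ rules. The family $\Lang(\G)$ is
infinite, and its members have no deadlocks.
\end{theorem}

\begin{proof}
Take $\varphi$ and $J$ from Lemma~\ref{lem:acyclic}, with $m=\Theta(n)$ chosen
so that $\varphi$ has size at most $n$. Put $r=\lfloor k/3\rfloor$ and
$\sigma=r|J|$. Choose a nonempty graph $B$ with at most $h$ edges, no isolated
vertices, and $\tw(B)+1=\Omega(h)$. For small $h$, a single edge will do. For
large $h$, take a cubic expander, whose treewidth is linear in its number of
vertices~\cite{GM}.

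\smallskip\noindent\emph{The grammar.}
The start rule creates a set $U$ of $r$ hubs, a set $U_b$ of $r$ hubs for every
vertex $b$ of $B$, and a sink that is a successor of all hubs. It also creates
links that form rulers in $D(H)$. If all kinds are permitted, then $U\times J$
is a single ruler and $t=r|J|+1$. Otherwise each $U\times\{j\}$ is a ruler and
$t=r+1$. The variables are the elements of the sets $X_b=U_b\times J$, and
$(v,j)$ is assigned to the ruler containing $U\times\{j\}$.

Let $\Gamma$ be the following multigraph on the variables. For each edge
$f=bb'$ of $B$, it has edges $g_{f,1},\dots,g_{f,\ell}$ that form a complete
graph on $X_b\cup X_{b'}$, where $\ell=\binom{2\sigma}{2}$. For each such $f$,
the start rule has a hyperedge labeled $A_{f,1}$ and attached to the $3r\le k$
hubs in $U\cup U_b\cup U_{b'}$.

For $i\le\ell$, the nonterminal $A_{f,i}$ has one rule for every map $\eta$
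from the ends $x,y$ of $g_{f,i}$ to $[t]$. This rule adds links asserting
$x=\eta(x)$ and $y=\eta(y)$, a sink with witness color $(g_{f,i},\eta)$, and a
hyperedge $A_{f,i+1}$ on the same hubs. The nonterminal $A_{f,\ell+1}$ either
stops or adds a plain sink and repeats, which makes the family infinite. The
resulting $(k,h)$-grammar $\G$ has size polynomial in $h\sigma$.

\smallskip\noindent\emph{Its recolorings.}
From any recoloring, delete the rules that contain a concrete node without the
color $\varphi$. The remaining grammar generates the LTSs $H^\varphi$ for which
$H\in\Lang(\G)$ and all nodes satisfy $\varphi$. By Lemmas~\ref{lem:acyclic}
and~\ref{lem:ruler}, these are the members with consistent assertions. Each of
them spells an assignment, and every assignment occurs. By
Lemma~\ref{lem:count}, there are at least $t^{\tw(\Gamma)+1}$ rules.

Given a tree decomposition of $\Gamma$, replace each bag by the set of all $b$
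for which it contains the whole of $X_b$. This yields a tree decomposition of
$B$, because intersections of subtrees are connected and every clique
$X_b\cup X_{b'}$ lies in a bag. Hence $\tw(\Gamma)+1\ge\sigma(\tw(B)+1)$, and
the number of rules is $2^{\Omega(hr|J|\log t)}$. We have $r=\Omega(k)$ and
$\log t=\Omega(\log k)$. If all kinds are permitted, then
$\log t=\Omega(\log(nk))$. Inserting the values of $|J|$ gives the four rows of
Table~\ref{tab:bounds}. In each row, $\sigma$ is polynomial in $\beta_c(n,k)$.
\qed
\end{proof}

\section{The Complexity of Model Checking Families}\label{sec:complexity}

Theorem~\ref{thm:lower} leaves open whether the decision problems can be solved
much faster without recoloring. At the level of complexity classes, they
cannot.

\begin{theorem}\label{thm:classes}
Under polynomial-time reductions, \All{}, \Some{}, and \Many{} are
\begin{enumerate}
\item EXPTIME-complete for CTL and the $\mu$-calculus, each being hard for a
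  fixed formula and $h=2$;
\item 2EXPTIME-complete for LTL, CTL*, and B\"uchi automata, each being hard
  for a fixed grammar with arity $1$ and $h=2$.
\end{enumerate}
\end{theorem}

A finer analysis distinguishes \All{} from \Some{}. A counterexample to a
linear-time property is a single lasso, and it can be certified by flow
conservation without any ordering of the ports. Finding a correct member admits
no such saving.

\begin{theorem}\label{thm:sep}
The following hold.
\begin{enumerate}
\item For $(k,h)$-grammars and never claims of size $n$, \All{} is decidable in
  time $L^{O(1)}2^{O(hkn)}$. In particular, for $h=2$ and any fixed LTL
  formula, it is decidable in time $\|\G\|^{O(1)}2^{O(k)}$.
\item There is $\varepsilon>0$ such that no deterministic Turing machine
  decides \Some{} for the LTL formula $\mathsf F\,\sink$ on all grammars with
  $h=2$ in time $\|\G\|^{O(1)}2^{\varepsilon k\log k}$, where $k$ is the
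  maximal arity of $\G$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:upper}, the second bound is tight up to the value of
$\varepsilon$.

\section{Related Work}\label{sec:related}

\emph{Reasoning about graph grammars.}
The recoloring problem, its use for the three decision problems, and its
recursive application to CTL* are due to Pettinau and Matheja~\cite{PM}. Their
annotations are determined by the derivation tree. Ours are guessed, so a
derivation may have several annotated versions, all of which yield the same
coloring. Decidability for our six formalisms already follows from the theory
of monadic second-order logic on HRGs~\cite{CE}. Pshenitsyn~\cite{Psh} proves
EXPTIME-hardness of deciding whether an HRG generates some, or only, graphs
with one of many fixed properties, including acyclicity. The hardness in
Theorem~\ref{thm:classes}(1) is a result of that kind. We give our own
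reduction because Theorem~\ref{thm:sep} needs precise control of the arity.
G\"oller and Lohrey~\cite{GL} study the $\mu$-calculus on hierarchical graphs,
where the grammar describes a single structure.

\emph{Certificates at interfaces.}
Obdr\v z\'alek~\cite{Obd} and Boja\'nczyk, Dittmann, and Kreutzer~\cite{BDK}
summarize strategies at small separators. Vardi~\cite{Vardi} guesses strategies
and annotations to eliminate two-way alternation from tree automata at
exponential cost, which suggests another route to a doubly exponential bound
for CTL*. Our annotations build on progress measures~\cite{Jur} and their
interpretation as ordered trees~\cite{JL}. Exponents of the form $k\log k$ are
known for two-way alternating word automata~\cite{GO} and for directed feedback
vertex set on graphs of treewidth $k$~\cite{BKN}. The latter work also encodes
numbers by positions in an ordering, as our rulers do; its lower bound assumes
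the exponential time hypothesis. The flow certificates of
Theorem~\ref{thm:sep} follow the idea behind Kapoutsis' simulation of two-way
automata~\cite{Kap}.

\emph{Lower bounds.}
Extracting a tree decomposition from a parse tree, as in
Lemma~\ref{lem:count}, is the method of~\cite{KPR}. The $m!$ channels for
B\"uchi automata are inspired by Michel's lower bound for
complementation~\cite{Michel}. Describing computations by local constraints in
LTL goes back to Sistla and Clarke~\cite{SC}. We are not aware of earlier lower
bounds on the size of recolored grammars.

\smallskip\noindent\emph{Conclusion.}
We determined the worst-case size of recolorings, up to the constant in
Table~\ref{tab:bounds}, and the complexity of checking families against
temporal formulae and B\"uchi automata. Our size lower bounds do not cover
arities below $3$ or a fixed set of colors. We have not implemented the
algorithm, and it remains to be seen how it compares with the tool
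of~\cite{PM} in practice.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pm}}

Let Eve always take a progressive move. The play stays in $\dom\rho$, all its
moves are progressive, and she is never stuck. Suppose that the least priority
seen infinitely often is $2j-1$. Then the length-$j$ prefix of the measure
eventually never increases, and it decreases infinitely often. This is
impossible because $\rho$ has finitely many values.

Conversely, fix a positional strategy that wins from Eve's whole winning
region. For $x$ in this region, consider the paths from $x$ that follow the
strategy and use no priority below $2j-1$. Let $\rho(x)_j$ be the largest
number of moves of priority $2j-1$ on such a path. It is finite, since
repeating one of these moves would close a losing cycle. Let $(x,p,y)$ be a
move consistent with the strategy. Then $y$ is winning, and
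$\rho(x)_j\ge\rho(y)_j$ whenever $2j-1\le p$, with strict inequality if
$2j-1=p$. Hence $\rho(x)\succ_p\rho(y)$. \qed

\subsection{Proof of Lemma~\ref{lem:types}}

\textit{Claim 1.} List $\dom\rho$ in nondecreasing lexicographic order of the
values. There are at most $(s+1)!$ possible lists. For each two neighbors,
record the length of the longest common prefix of their values, a number in
$\{0,\dots,d\}$. For any two entries, this length is the minimum of the numbers
recorded between them. The record therefore determines the type. Every record
is realized: start with the zero vector, and obtain the next value by
incrementing the coordinate after the common prefix, if there is one. Running
through all records thus lists the types.

\textit{Claim 2.} For $0\le j<d$ and $w\in\Rat^j$, consider the pairs
$(\rho'(x)_{j+1},\rho(x)_{j+1})$ for which $\rho'(x)$ starts with $w$. As the
types agree, the corresponding vectors $\rho(x)$ also share a prefix of length
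$j$, and the pairs form a finite, strictly increasing partial function on
$\Rat$. Extend it to a strictly increasing map $g_w\colon\Rat\to\Rat$, and put
$g(r)_{j+1}=g_{(r_1,\dots,r_j)}(r_{j+1})$. Then $g\circ\rho'=\rho$. Moreover,
$g$ preserves the first coordinate at which two vectors differ, as well as
their order in that coordinate. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

A nonterminal has $s\le2km$ ports. By Lemma~\ref{lem:types}, it has at most
$(s+1)!\,(d+1)^s2^s\le a$ annotations. A rule has at most $h+1$ interfaces.
This proves the size bounds.

For the time bound, fix an annotated rule. We build a game $\mathcal B$ in
which Adam owns all positions $x\in W_R\times Q$. Eve owns a copy $\hat x$ of
each due position, and a position $\bot$ without moves. The moves are:
\begin{itemize}
\item all moves of $\A(R)$ from positions that Adam owns in $\A(R)$;
\item for due $x$, the move $(x,2d,\hat x)$, and $(\hat x,p,y)$ for every move
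  $(x,p,y)$ of $\A(R)$;
\item $(\pi_i(y),p,\pi_i(z))$ for every triple $(y,p,z)$ of $\tau_i$;
\item $(\pi_i(y),2d,\bot)$ for every port $y$ outside the domain of $\tau_i$.
\end{itemize}
Call a set of positions \emph{sufficient} if it satisfies (L4) and contains
$\pi_i(y)$ for all $i$ and all $y$ in the domain of $\tau_i$.

A local measure extends, by $\rho(\hat x)=\rho(x)$, to a progress measure of
$\mathcal B$ with sufficient domain. Conversely, let $\rho$ be a progress
measure of $\mathcal B$ with sufficient domain. Its restriction to
$W_R\times Q$ satisfies (L2) and (L4). It satisfies (L3) because
$r\succ_{2d}r'\succ_pr''$ implies $r\succ_pr''$. Since $\bot\notin\dom\rho$,
the map $\rho\circ\pi_i$ has the domain prescribed by $\tau_i$, and it
satisfies all comparisons in $\tau_i$. It satisfies no others, because exactly
one of $r\succ_{2j}r'$ and $r'\succ_{2j-1}r$ holds for any $r,r'$. This gives
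(L1).

Supersets of sufficient sets are sufficient. By Lemma~\ref{lem:pm}, a local
measure therefore exists iff Eve's winning region in $\mathcal B$ is
sufficient. In that case, the restriction of this region to $W_R\times Q$ is
the domain of a local measure, which is all we need to color the rule.

Parity games of size $S$ with $2d$ priorities can be solved in time
$S^{O(1)}2^{O(d\log d)}$~\cite{CJKLS}; our games are brought into the usual
form by subdividing moves and adding losing loops at dead ends. Here $S$ is
polynomial in $\|\G\|$ and $m$, and there are at most $|P|a^{h+1}$ games to
solve. \qed

\subsection{Proof of Lemma~\ref{lem:acyclic}}

An infinite path of a link graph either stays in a sink eventually or
alternates between hubs and links. Call it \emph{coherent} if it alternates and
each link of kind $(i,j)$ is followed, two steps later, by a link of some kind
$(j,j')$. Coherent paths correspond to infinite walks in $D(H)$, so one exists
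iff $D(H)$ has a cycle. In each case below, some node violates $\varphi$ iff
there is a coherent path.

\emph{CTL.} Let $J=[m]$, and color the kind $(j,j)$ with $c_j$. Take
$\bigwedge_j\neg\exists\mathsf G(\hub\lor c_j)$. A path is coherent iff it
satisfies $\mathsf G(\hub\lor c_j)$ for some $j$.

\emph{The $\mu$-calculus and never claims.} Let $J=[m]$, and color the kind
$(i,j)$ with $c_i$ and $c'_j$. The formula
$\nu Y.\bigvee_j\bigl(c'_j\land\Diamond\Diamond(c_j\land Y)\bigr)$ holds
exactly at the links where a coherent path starts. Take its negation. The never
claim has states $[m]$, all initial and final. It keeps its state on $\hub$,
goes from $i$ to $j$ on $c_i\land c'_j$, and has no other transitions. It
accepts the trace of a path iff the path is coherent.

\emph{LTL and CTL*.} Let $J$ be the power set of $[m]$, and color the kind
$(j,j)$ with $\{c_i\mid i\in j\}$. The coherent paths are exactly those that
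violate
\[
  \mathsf F\Bigl(\sink\lor\bigvee_{i\in[m]}
  \neg(c_i\leftrightarrow\mathsf X\mathsf X\,c_i)\Bigr).
\]

\emph{B\"uchi automata.} Let $J$ be the set of strict linear orders on $[m]$,
and color the kind $(\prec,\prec)$ with $\{c_{ab}\mid a\prec b\}$. The
automaton has states $[m]\times\{0,1\}$. All are initial, and those with second
component $1$ are final. From $(a,i)$, it may go to $(a,0)$ on every letter,
and to $(b,1)$ on $c_{ab}\lor\sink$.

Paths that enter a sink are accepted. If a path eventually uses only one order
$\prec$, then from some point on every visit to a final state increases the
first component with respect to $\prec$. Such a path is rejected. On every
other path, two different orders $\prec$ and $\prec'$ occur infinitely often.
Choose $a,b$ with $a\prec b$ and $b\prec'a$. A run that switches between $a$
and $b$ whenever it can is accepting. So the rejected paths are exactly those
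with a coherent suffix. \qed

\subsection{Proof of Lemma~\ref{lem:ruler}}

Assertions $x=a$ and $x=a'$ with $a<a'$ create the cycle
$x\to z_a\to\dots\to z_{a'-1}\to x$. If there are no such assertions, give
$z_a$ the height $a$, and give a variable with asserted value $a$ the height
$a-\frac12$. Every arc then increases the height. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

In a derivation tree, each edge $g$ of $\Gamma$ is \emph{placed} at exactly one
vertex, namely the one whose rule contains a witness color for $g$. A vertex
$u$ divides the rest of the tree into \emph{pieces}: the subtrees at its
children, and the possibly empty part outside the subtree at $u$. Let the
\emph{bag} of $u$ consist of the ends of the edges placed at $u$, and of all
$x\in V(\Gamma)$ that are ends of edges placed in two different pieces.

A vertex $x$ lies in the bag of $u$ iff $u$ belongs to the smallest connected
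subtree containing the places of all edges at $x$. The bags therefore form a
tree decomposition of $\Gamma$, and one of them has at least $\tw(\Gamma)+1$
elements.

Suppose that two derivation trees, whose LTSs spell $\xi$ and $\xi'$, use the
same rule at vertices $u$ and $u'$. Replacing one piece of the first tree by
the corresponding piece of the second yields another derivation tree. It must
place each edge exactly once, so corresponding pieces place the same edges.
Hence the bag depends only on the rule.

Moreover, $\xi(x)=\xi'(x)$ for every $x$ in this bag. If $x$ is an end of an
edge placed at $u$, the rule itself fixes the value. Otherwise, edges at $x$
are placed in two pieces. Replace just one of them. The resulting LTS spells an
assignment whose value at $x$ equals both $\xi(x)$ and $\xi'(x)$.

A rule whose bag has at least $\tw(\Gamma)+1$ elements can thus be used for at
most $t^{|V(\Gamma)|-\tw(\Gamma)-1}$ assignments. Each of the $t^{|V(\Gamma)|}$
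assignments needs such a rule. \qed

\subsection{Proof of Theorem~\ref{thm:classes}}

Membership follows from Theorem~\ref{thm:upper}. For hardness, we use that
alternating space $S\ge n$ equals deterministic time $2^{O(S)}$~\cite{CKS}. Our
alternating machines have one tape, and each nonhalting configuration has two
successors. An input is accepted iff it has a finite accepting computation
tree.

\begin{proposition}\label{prop:atm}
Fix an alternating machine. Given an input $w$ and a bound $\lambda\ge|w|$ on
the length of its configurations on $w$, one can compute in time
$\lambda^{O(1)}$ a grammar with $h=2$ and $k=O(\lambda/\log\lambda)$ such that
some member satisfies $\mathsf F\,\sink$ iff $w$ is accepted. Every member has
exactly one initial node and no deadlocks.
\end{proposition}

\begin{proof}
Write configurations as words of length $\lambda$ over a fixed alphabet
$\Sigma$, and assume that $\lambda$ is large. Cut them into
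$\sigma=O(\lambda/\log\lambda)$ blocks of length at most
$b=\lfloor\frac12\log_{|\Sigma|}\lambda\rfloor$. The content of a block is
encoded by a number in $[t]$, where $t=|\Sigma|^b\le\sqrt\lambda$.

We generate link graphs with one channel and one ruler, so that variables are
just hubs. Each hub is created with its own sink. A \emph{register} is a tuple
of $\sigma$ variables. Every hyperedge is attached to the ruler and at most two
registers, so $k\le t+2\sigma$.

Consider the relations $\mathit{Fin}(x)$, that $x$ is accepting;
$\mathit{Ex}(x,y)$, that $x$ is existential and has successor $y$; and
$\mathit{Un}_i(x,y)$, that $x$ is universal and has $i$-th successor $y$. Each
is recognized by a fixed finite automaton that reads its arguments in parallel.
We implement it by nonterminals that store a block number and an automaton
state. A rule guesses the contents of the current blocks, asserts them, and
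advances the automaton. After the last block, the derivation can end only in a
final state. This takes polynomially many rules and generates the assertions
for exactly the tuples in the relation. A nonterminal $\mathit{Start}(x)$
asserts the initial configuration.

The start rule creates the ruler, a register $x$, and hyperedges
$\mathit{Start}(x)$ and $\mathit{Acc}(x)$. It also adds one extra node, colored
$\init$, with an edge to every hub of the ruler. With $y$ denoting a newly
created register, the remaining rules are
\begin{align*}
 \mathit{Acc}(x)&\Rightarrow\mathit{Fin}(x)\ \mid\
   \mathit{Ex}(x,y)\,\mathit{Acc}(y)\ \mid\ B_1(x)\,B_2(x),\\
 B_i(x)&\Rightarrow\mathit{Un}_i(x,y)\,\mathit{Acc}(y)\qquad(i=1,2).
\end{align*}
Every cycle outside the sinks passes through the ruler. By
Lemma~\ref{lem:ruler}, a member therefore satisfies $\mathsf F\,\sink$ iff its
assertions are consistent. Derivations with consistent assertions correspond to
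finite accepting computation trees. \qed
\end{proof}

\textit{Claim 1.} Apply Proposition~\ref{prop:atm} with polynomial $\lambda$.
This shows hardness of \Some{} for $\forall\mathsf F\,\sink$ and for
$\mu Y.(\sink\lor\Box Y)$. As the initial node is unique, the negated formulae
give hardness of \All{}. For \Many{}, let the start symbol first generate
arbitrarily many isolated sinks.

\smallskip
\textit{Claim 2.} We use a family of trees in which a single path can carry out
a computation that moves around the tree.

\emph{The grammar.} Consider finite binary trees in which every vertex has zero
or two children and carries a bit. The \emph{observation} at a vertex consists
of its bit, whether it is a leaf, and whether it is the root, a left child, or
a right child. For each vertex $v$ of a tree $T$, the LTS $H_T$ has a node $v$
colored with its observation, and four nodes colored $\#$, $0$, $1$, and
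$\mathit{stay}$. These five nodes are joined by all possible edges, including
loops. For a child $v'$ of $v$, there is a path $v\to\cdot\to v'$ whose middle
node is colored $\mathit{left}$ or $\mathit{right}$ as appropriate, and a path
$v'\to\cdot\to v$ whose middle node is colored $\mathit{up}$. The root is the
only initial node. A fixed grammar with $h=2$ generates these LTSs, using
nonterminals of arity $1$ for left and right subtrees.

\emph{Walkers.} A \emph{walker} is a deterministic program with Boolean
variables, initially $0$, that starts at the root with its first instruction.
Each instruction names one variable. Depending on its value and the current
observation, the instruction overwrites the variable, moves in one of the four
directions, and selects the next instruction. The instructions \emph{accept}
and \emph{reject} stay and select themselves.

Let $K\in\mathrm{2EXPTIME}$ be accepted by an alternating machine whose
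configurations on $w$ are bit strings of length $\lambda=2^{|w|^{O(1)}}$, with
a fixed number of bits per cell. Encode a computation tree by writing each
configuration on a \emph{segment} of $\lambda$ vertices, each the left child of
the previous one. The initial segment starts at the root. The chosen successor
of an existential configuration starts at the left child of the segment's last
vertex. The two successors of a universal configuration start at its two
children. All remaining subtrees are arbitrary.

Whether a tree encodes an accepting computation on $w$ can be checked by a
depth-first traversal of its segments. On entering a segment, check that it is
complete and not rejecting. Compare each cell with the initial configuration or
with the constantly many relevant cells of the parent segment, trying both
successors if the parent is existential. Moving between the two segments needs
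counters up to $O(\lambda)$ and one bit for the side on which the child hangs.
When a segment's subtree is finished, the observation at its first vertex and
another pass over the parent determine where to continue. Reject as soon as a
check fails or a required child is missing.

This procedure uses polynomial space and terminates on every tree. Making the
head position on its work tape part of the instruction number turns it, in
polynomial time, into a walker that only attempts possible moves. The walker
accepts infinitely many trees if $w\in K$, and rejects all trees otherwise.

\emph{The specification.} Encode the state of the walker by $s\in\{0,1\}^p$,
with one bit per instruction and one per variable. Suppose that its run on $T$
has states $s_i$, observations $o_i$, and directions $d_i$. Then the
\emph{protocol}
\[
  o_0\ \ \#\,s_0\,o_0\,d_0\,o_1\ \ \#\,s_1\,o_1\,d_1\,o_2\ \ \cdots
\]
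is a trace from the root of $H_T$, where we ignore the color $\init$. A
\emph{fault} in a trace is one of the following.
\begin{enumerate}
\item The second letter is not $\#$, or one of the next $p$ letters differs
  from the corresponding bit of the initial state.
\item One of the $p+4$ letters after a $\#$ has the wrong sort. The required
  sorts are $p$ bits, an observation, a direction, an observation, and $\#$.
\item After a $\#$, the bit of some instruction is set, and the trace
  contradicts what this instruction does for the displayed variable value and
  observation. Either the direction is wrong, or some state bit is updated
  wrongly in the next block.
\end{enumerate}
The protocol has no fault. Conversely, a trace from the root without faults is
the protocol, by induction on its blocks. Indeed, if a block is entered from
the tree node $v$, its format forces the path to return to $v$ for the first
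observation. The third condition then fixes the direction and the next state,
and the second observation can only be read at the target of that move.

The faults are described by polynomially many patterns, each of which
prescribes constantly many letters at offsets $O(p)$. Let
$\varphi_{\mathrm{acc}}$ say that a fault occurs or that some block has the bit
of \emph{accept} set. Define $\varphi_{\mathrm{rej}}$ in the same way for
\emph{reject}. Both are disjunctions of patterns that occur either at the start
or anywhere in the trace. So both are expressible by LTL formulae and by
B\"uchi automata of polynomial size.

Now $H_T$ satisfies $\varphi_{\mathrm{acc}}$ iff the walker accepts $T$, and it
satisfies $\varphi_{\mathrm{rej}}$ iff the walker rejects $T$. Hence \Some{}
and \Many{} hold for $\varphi_{\mathrm{acc}}$ iff $w\in K$, and \All{} holds
for $\varphi_{\mathrm{rej}}$ iff $w\notin K$. Since 2EXPTIME is closed under
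complement, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

\textit{Claim 1.} Let $M$ be the never claim and $\A=\A_M$, without the dual
copy. A \emph{source} is a position $(v,q_0)$ with $v$ colored $\init$. A
member $H$ violates $M$ iff $\A(H)$ has a source $s$, a move $(f,2,f')$, a path
from $s$ to $f$, and a path from $f'$ to $f$. Every source and every move of
priority $2$ belongs to a single concrete node.

Let $\unit{x}$ be the unit vector of position $x$. For a multiset $F$ of moves,
put $\partial F=\sum_{(x,p,y)\in F}(\unit{x}-\unit{y})$. If
$\partial F=\unit{x}-\unit{y}$, then $F$ contains a path from $x$ to $y$.
Otherwise the entries of $\partial F$ over the positions reachable from $x$
would sum to $1$, although no move of $F$ leaves this set.

Annotate each nonterminal with two vectors $z^1,z^2$, indexed by its ports and
with entries in $\{-1,0,1\}$, and two bits $b^1,b^2$. Start symbols have
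$b^1=b^2=1$. Extend the maps $\pi_i$ linearly to vectors. We keep an annotated
rule $(A,R)$ if both numbers $c^j=b^j_0-\sum_eb^j_e$ lie in $\{0,1\}$, and one
can select in $\A(R)$ exactly $c^1$ sources $s$, exactly $c^2$ moves
$(f,2,f')$, and sets of moves $F^1,F^2$ with
\begin{align*}
 \partial F^1+\textstyle\sum_e\pi_e(z^1_e)-\pi_0(z^1_0)&=\unit{s}-\unit{f},\\
 \partial F^2+\textstyle\sum_e\pi_e(z^2_e)-\pi_0(z^2_0)&=\unit{f'}-\unit{f}.
\end{align*}
Terms for objects that are not selected are omitted. This condition amounts to
polynomially many flow problems with unit capacities. There are $2^{O(kn)}$
annotations, so the annotated grammar can be built and tested for emptiness in
time $L^{O(1)}2^{O(hkn)}$. We show that it is nonempty iff some member violates
$M$.

In an annotated derivation tree, the bits ensure that exactly one source and
one move of priority $2$ are selected in total. Map all equations into $\A(H)$
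by the maps $\iota_u$ and add them up. The vectors $z^j$ cancel
by~\eqref{eq:glue}. We obtain multisets of moves on which $\partial$ takes the
values $\unit{s}-\unit{f}$ and $\unit{f'}-\unit{f}$. So $H$ violates $M$.

Conversely, take a derivation tree of a violating member, and choose both paths
to be simple. For each of their moves, choose one preimage in some $\A(R_u)$.
This defines sets $F^1,F^2$ at every vertex. Let the bits at $u$ record whether
the nodes of $s$ and $f$, respectively, are created in the subtree at $u$.

Let $H_u$ be the hypergraph assembled from this subtree, with the abstract
nodes of $R_u$ kept distinct. The moves chosen for the $j$-th path within the
subtree form a set $E^j_u$ of moves of $\A(H_u)$. They map injectively to the
moves of a simple path, so all entries of $\partial E^j_u$ lie in $\{-1,0,1\}$.
Let $z^j$ at $u$ be the restriction of $\partial E^j_u$ to the ports. On the
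positions of $\A(R_u)$, we have
$\partial E^j_u=\partial F^j+\sum_e\pi_e(z^j_e)$. The required equations thus
hold at abstract nodes by definition. They hold at concrete nodes because all
moves incident with such a node come from the subtree at $u$.

For a fixed LTL formula, use an automaton for its negation as the never claim.

\smallskip
\textit{Claim 2.} By the time hierarchy theorem, some language $K$ is decidable
in deterministic time $2^{O(|w|)}$ but not in time $O(2^{|w|})$.
By~\cite{CKS}, it is accepted in alternating linear space.
Proposition~\ref{prop:atm} with $\lambda=O(|w|)$ reduces $K$ in polynomial time
to \Some{} for $\mathsf F\,\sink$, on grammars with $h=2$ and
$k\log k\le D|w|$ for a constant $D$. For $\varepsilon=1/(2D)$, a machine as in
the statement would decide $K$ in time $|w|^{O(1)}2^{|w|/2}$, a contradiction.
\qed

\end{document}
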